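# ON THE CONTINUOUS GRADIENT METHOD WITH AN ARBITRARY CONSTANT STEPSIZE FOR STRONGLY MONOTONE QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*Abstract*

Let the operator of a quasi-variational inequality be $\mu$-strongly monotone and $L$-Lipschitz, and let the projection onto the feasible set be $\alpha$-Lipschitz with respect to the state. We prove that for $\alpha<\mu/L$ the continuous gradient method converges exponentially with every constant positive stepsize. For potential operators $\alpha<2\sqrt{\mu L}/(\mu+L)$ is enough. Neither bound can be improved. Our exponent of convergence is the exact worst-case exponent in an explicit range of parameters. Slowly varying stepsizes are also treated.

*Key words: continuous gradient method, quasi-variational inequalities, stepsize, exact rate of convergence*

## 1. INTRODUCTION

In a quasi-variational inequality the feasible set depends on the unknown point, as it does in generalized Nash games. Convergence theorems for projection methods usually require both that this dependence be weak and that the stepsize belong to a short interval determined by the constants of the problem. This is the case for the iterative gradient method in Nesterov and Scrimali [11], and for its continuous version, studied by Jaćimović and Mijajlović [7]. Other continuous methods are considered in [2, 5, 9, 10], and a related sweeping process in [1]. The conditions of [7] are still used in recent work, see [15]. For a fixed feasible set, stability can also be studied through gap functions [3, 4, 13]. For sets depending on the state, we know of no earlier convergence theorem for the method of [7] without a restriction on the size of the step.

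Let $H$ be a real Hilbert space, and let $\pi_C$ be the projection onto a closed convex set $C$. Throughout, $C:H\to2^H$ has nonempty closed convex values. The operator $F:H\to H$ is *strongly monotone*,

$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\quad\forall x,y\in H,\tag{1.1}$$

with $\mu>0$, and *Lipschitz continuous*,

$$\|F(x)-F(y)\|\le L\|x-y\|,\quad\forall x,y\in H.\tag{1.2}$$

We call $F$ *potential* if it is the gradient of a convex function. We consider the problem

$$\text{find }x_*\in C(x_*)\text{ such that }\langle F(x_*),y-x_*\rangle\ge0,\quad\forall y\in C(x_*).\tag{1.3}$$

For each $\lambda>0$, its solutions are the fixed points of

$$T_\lambda(x)=\pi_{C(x)}[x-\lambda F(x)].$$

In Section 2 we prove that the method of [7] converges with every constant stepsize, in the whole range of constants in which unique solvability is guaranteed. In Section 3 we compute the rate. Section 4 shows that this range is the largest possible, and that the rate is exact for an explicit set of parameters. Section 5 contains two examples that explain the remaining restrictions.

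## 2. CONTINUOUS GRADIENT METHOD

As in [7, 11], the variation of the feasible set is measured by a constant $\alpha\ge0$ such that

$$\|\pi_{C(x)}(z)-\pi_{C(y)}(z)\|\le\alpha\|x-y\|,\quad\forall x,y,z\in H.\tag{2.1}$$

The first assertion below is due to Nesterov and Scrimali [11], who improved a result of Noor and Oettli [12]. The second is due to Wachsmuth [14].

**Theorem 1.** *Problem (1.3) has a unique solution in each of the following cases:*

*(a) condition (2.1) holds with $\alpha<\mu/L$;*

*(b) $F$ is potential and $C(x)=c(x)+\bar C$, where $\bar C$ is closed and convex and $c$ is Lipschitz continuous with a constant less than $2\sqrt{\mu L}/(\mu+L)$.*

The continuous gradient method is

$$x'(t)+x(t)=\pi_{C(x(t))}[x(t)-\lambda(t)F(x(t))],\quad t\ge0,\quad x(0)=x_0.\tag{2.2}$$

The main result of [7] reads as follows.

**Theorem 2.** *Let (2.1) hold with $\alpha<\frac{\mu^2}{L(L+\sqrt{L^2-\mu^2})}$, and let*

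$$\Big|\lambda(t)-\frac{\mu}{L^2}\Big|\le\frac{\sqrt{\mu^2-L^2(2\alpha-\alpha^2)}}{L^2},\qquad 1-\Big(\alpha+\sqrt{1-2\lambda(t)\mu+\lambda^2(t)L^2}\Big)^2\ge a_0>0 .$$

*Then $\|x(t)-x_*\|^2\le e^{-a_0t}\|x_0-x_*\|^2$.*

For large $L/\mu$ this requires $\alpha$ to be below approximately $\mu^2/(2L^2)$, which is much smaller than the bounds in Theorem 1. It also forces $\lambda(t)<2\mu/L^2$ and $a_0\le\mu^2/L^2$.

To treat general and potential operators together, we use numbers $\tau>0$ and $\rho\ge0$ such that

$$\|x-y-\tau(F(x)-F(y))\|\le\rho\|x-y\|,\quad\forall x,y\in H.\tag{2.3}$$

The number $\tau$ appears only in the analysis and need not be related to $\lambda$. By (1.1) and (1.2), we may take any $\tau>0$ with $\rho^2=1-2\tau\mu+\tau^2L^2$. In particular, we may take

$$\tau=\mu/L^2,\qquad 1-\rho^2=\mu^2/L^2.\tag{2.4}$$

A potential operator satisfies (see [14, Lemma 3.4])

$$\|F(x)-F(y)\|^2+\mu L\|x-y\|^2\le(\mu+L)\langle F(x)-F(y),x-y\rangle .$$

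Expanding the square in (2.3), we see that in this case we may take

$$\tau=\frac2{L+\mu},\qquad\rho=\frac{L-\mu}{L+\mu},\qquad1-\rho^2=\frac{4\mu L}{(L+\mu)^2}.\tag{2.5}$$

Our main result is the following.

**Theorem 3.** *Let (2.1) and (2.3) hold with $k:=\sqrt{\alpha^2+\rho^2}<1$. Choose $r,\theta\in(0,\frac12]$ such that*

$$\frac{\alpha^2}{(1-r)^2}+\frac{\rho^2}{(1-\theta)^2}\le1,\tag{2.6}$$

*for example $r=\theta=\min\{\frac12,1-k\}$. Then (1.3) has a unique solution $x_*$. For every $x_0\in H$ and every locally Lipschitz function $\lambda:[0,\infty)\to(0,\infty)$, the trajectory of (2.2) satisfies*

$$\|x(t)-x_*\|^2\le\frac{8(1+\lambda(0)/\tau)}{(1-k)^2}\max\Big\{1,\frac{\tau}{\lambda(t)}\Big\}\exp\Big\{-\int_0^ta(s)\,ds\Big\}\|x_0-x_*\|^2,\tag{2.7}$$

*where*

$$a(t)=\min\Big\{2r,\ \frac{2\theta\lambda(t)}{\tau}-\frac{\lambda'(t)}{\lambda(t)}\Big\}.$$

*In particular, method (2.2) converges exponentially for every constant $\lambda>0$ if $\alpha<\mu/L$, or if $F$ is potential and $\alpha<2\sqrt{\mu L}/(\mu+L)$.*

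The Lyapunov function of [7] is $\frac12\|x-x_*\|^2$. Ours is built from a gap function, averaged over the past of the trajectory and evaluated at an average of past normal vectors. The use of gap functions comes from the case of a fixed set [3, 13]. The averaging is suggested by the multipliers of Zames and Falb [16] and their exponentially weighted versions [6, 8]. The dependence on the state is handled by averaging the support functions of the sets $C(x(s))$ themselves. No theorem from these works is needed in the proof.

We begin with two lemmas. Write $\sigma_x(v)=\sup_{q\in C(x)}\langle v,q\rangle$.

**Lemma 1.** *Under (2.1), all the functions $\sigma_x$ have the same effective domain $D$, and*

$$|\sigma_x(u)-\sigma_y(u)-\sigma_x(v)+\sigma_y(v)|\le\alpha\|x-y\|\,\|u-v\|,\quad\forall x,y\in H,\ u,v\in D.\tag{2.8}$$

*Proof.* For $\varepsilon>0$ put

$$\sigma_x^\varepsilon(v)=\max_{q\in C(x)}\Big\{\langle v,q\rangle-\frac\varepsilon2\|q\|^2\Big\}=\frac{\|v\|^2}{2\varepsilon}-\frac\varepsilon2\operatorname{dist}^2(v/\varepsilon,C(x)).$$

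The gradient of this function is $\pi_{C(x)}(v/\varepsilon)$. By (2.1), inequality (2.8) therefore holds for $\sigma^\varepsilon$ and all $u,v\in H$. As $\varepsilon\downarrow0$, the value $\sigma_x^\varepsilon(v)$ increases to $\sigma_x(v)$. Taking $v=0$ shows that $\sigma_x(u)$ is finite if and only if $\sigma_y(u)$ is finite. Passing to the limit for $u,v\in D$ gives (2.8). $\square$

**Lemma 2.** *Under (2.1), for all $x,y,z,w\in H$,*

$$\|\pi_{C(x)}(z)-\pi_{C(y)}(w)\|^2\le\|z-w\|^2+\alpha^2\|x-y\|^2 .$$

*Proof.* Denote the two projections by $p$ and $q$, and put $u=z-p$, $v=w-q$. Then $\sigma_x(u)=\langle u,p\rangle$ and $\sigma_y(v)=\langle v,q\rangle$, so

$$\langle u-v,p-q\rangle\ge\sigma_x(u)-\sigma_y(u)-\sigma_x(v)+\sigma_y(v)\ge-\alpha\|x-y\|\|u-v\|.$$

Hence

$$\|z-w\|^2=\|p-q\|^2+2\langle u-v,p-q\rangle+\|u-v\|^2\ge\|p-q\|^2-\alpha^2\|x-y\|^2.\qquad\square$$

*Proof of Theorem 3.* By Lemma 2, $T_\tau$ is a contraction with constant $k$, so $x_*$ exists and is unique. The map $T_{\lambda(t)}(x)$ is continuous in $t$ and globally Lipschitz in $x$, uniformly on bounded time intervals. Thus (2.2) has a unique solution $x\in C^1([0,\infty);H)$.

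Put $d(t)=\|x(t)-x_*\|$ and

$$b=\frac\lambda\tau,\quad m=\min\{1,b\},\quad p=x+x',\quad n=-\tau F(x)-\frac{x'}b,\quad u_*=-\tau F(x_*).$$

We will use twice the elementary inequality

$$2\langle v,w\rangle+2c\|v\|\le\|v+w\|^2-\|w\|^2+c^2,\quad v,w\in H,\ c\in\mathbb R.\tag{2.9}$$

*Step 1. The averaged gap function.* For $s<0$ set $x(s)=p(s)=x_*$. For $v\in D$, $s\in\mathbb R$ and $t\ge0$ define

$$g_s(v)=\sigma_{x(s)}(v)-\langle v,p(s)\rangle,\qquad\Gamma_t(v)=\int_{-\infty}^te^{s-t}g_s(v)\,ds .$$

By Lemma 1, $g_s(v)-\sigma_{x_*}(v)$ is jointly continuous on $[0,\infty)\times D$ and on $(-\infty,0)\times D$. Also, $\sigma_{x_*}$ is lower semicontinuous. Hence $g_s(v)$ is a Borel function of $(s,v)$, and $\Gamma_t$ is finite on $D$.

Both $g_s$ and $\Gamma_t$ are nonnegative, because $p(s)\in C(x(s))$. By (2.2), the vector $bn=x-\lambda F(x)-p$ is normal to $C(x)$ at $p$. By (1.3), $u_*$ is normal to $C(x_*)$ at $x_*$. Therefore $n(s),u_*\in D$ and

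$$g_s(n(s))=0\quad(s\ge0),\qquad g_s(u_*)=0\quad(s<0).\tag{2.10}$$

Since $\int_{-\infty}^te^{s-t}p(s)\,ds=x(t)-e^{-t}(x_0-x_*)$, we can write

$$\Gamma_t(v)=\sigma_{x(t)}(v)-\langle v,x(t)\rangle+R_t(v),\tag{2.11}$$

where

$$R_t(v)=\int_{-\infty}^te^{s-t}\big(\sigma_{x(s)}(v)-\sigma_{x(t)}(v)\big)ds+e^{-t}\langle v,x_0-x_*\rangle .$$

Estimating $\|x(t)-x(s)\|$ by the length of the path, including its jump at $0$, and changing the order of integration, we get

$$\int_{-\infty}^te^{s-t}\|x(t)-x(s)\|\,ds\le e^{-t}d(0)+\int_0^te^{s-t}\|x'(s)\|\,ds .$$

So, by Lemma 1, $R_t$ is Lipschitz continuous on $D$ with constant

$$\ell(t)=(1+\alpha)e^{-t}d(0)+\alpha\int_0^te^{s-t}\|x'(s)\|\,ds .$$

Note that $\ell'=-\ell+\alpha\|x'\|$.

*Step 2. The averaged normal vector.* Define $u$ and $G$ by

$$u'=b(n-u),\quad u(0)=u_*,\qquad G(t)=\Gamma_t(u(t)).$$

Put $B(t)=\exp\int_0^tb(s)\,ds$, so that $(Bu)'=B'n$. Each $g_s$ is a supremum of linear functions. Hence, for $s\le t$ and $s_+=\max\{s,0\}$,

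$$B(t)g_s(u(t))\le B(s_+)g_s(u(s_+))+\int_{s_+}^tB'(\xi)g_s(n(\xi))\,d\xi.\tag{2.12}$$

All terms here are finite. Indeed, (2.8) with $v=0$ and (2.10) give

$$g_s(n(\xi))\le\big(\alpha\|x(s)-x(\xi)\|+\|p(s)-p(\xi)\|\big)\|n(\xi)\|.$$

So (2.12) with $s<0$ shows that $u(t)\in D$ and that $\sigma_{x_*}(u(t))$ is locally bounded. By Lemma 1, $g_s(u(t))$ is then bounded for $s\le T$, $0\le t\le T$, for each $T$. In particular, $G$ is well defined, measurable and locally bounded.

Multiply (2.12) by $e^s$ and integrate over $s\in(-\infty,t]$. By (2.10) and Tonelli's theorem,

$$e^tB(t)G(t)\le\int_0^te^sB(s)\big[g_s(u(s))+b(s)\Gamma_s(n(s))\big]ds.\tag{2.13}$$

By (2.11), $\Gamma_t(v)-g_t(v)=\langle v,x'(t)\rangle+R_t(v)$. Subtract this identity at $v=u(t)$ from the same identity at $v=n(t)$. Using $g_t(n(t))=0$, we obtain

$$g_t(u)+\Gamma_t(n)\le G+\Delta,\qquad\Delta:=\langle n-u,x'\rangle+\ell\|n-u\| .$$

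Both terms on the left are nonnegative, so the bracket in (2.13) is at most $\max\{1,b\}(G+\Delta)$. Consequently $0\le G\le W$, where

$$W(t)=\frac1{e^tB(t)}\int_0^te^sB(s)\max\{1,b(s)\}\big(G(s)+\Delta(s)\big)ds .$$

The function $W$ is locally Lipschitz, $W(0)=0$, and almost everywhere

$$W'=-(1+b)W+\max\{1,b\}(G+\Delta)\le-mW+\max\{1,b\}\Delta .$$

Put $z=u+\tau F(x)$. The definitions of $n$ and $u$ give $u'+x'=-bz$. Since $m\max\{1,b\}=b$, inequality (2.9) yields

$$2m(W'+mW)\le2\langle u',x'\rangle+2\ell\|u'\|\le b^2\|z\|^2-\|x'\|^2+\ell^2.\tag{2.14}$$

*Step 3. The Lyapunov function.* Let

$$V=2mW+\frac{b\|z\|^2}{1-\theta}+\frac{\ell^2}{1-r}.$$

It is locally Lipschitz, and the following relations hold almost everywhere.

By the definition of $a$, we have $a\le2r\le1$ and $b'+ab\le2\theta b^2\le b^2$. Considering separately the sets where $b<1$ and $b\ge1$ (on the latter $m'=0$ almost everywhere), we get $m'+am\le m^2$. So (2.14) implies

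$$(2mW)'+2amW\le b^2\|z\|^2-\|x'\|^2+\ell^2.\tag{2.15}$$

The function $y=x-\tau F(x)$ is locally Lipschitz with values in a Hilbert space, hence differentiable almost everywhere. By (2.3), $\|y'\|\le\rho\|x'\|$. From $z=u+x-y$ we have $z'=-bz-y'$. Therefore

$$\begin{aligned}(b\|z\|^2)'+ab\|z\|^2&\le-2(1-\theta)b^2\|z\|^2+2\rho b\|z\|\|x'\|\\&\le-(1-\theta)b^2\|z\|^2+\frac{\rho^2}{1-\theta}\|x'\|^2.\end{aligned}\tag{2.16}$$

In the same way,

$$(\ell^2)'+a\ell^2\le-2(1-r)\ell^2+2\alpha\ell\|x'\|\le-(1-r)\ell^2+\frac{\alpha^2}{1-r}\|x'\|^2.\tag{2.17}$$

From (2.15)–(2.17) and (2.6) it follows that

$$V'+aV\le\Big(\frac{\alpha^2}{(1-r)^2}+\frac{\rho^2}{(1-\theta)^2}-1\Big)\|x'\|^2\le0 .$$

At $t=0$ we have $\ell(0)\le2d(0)$ and $\|z(0)\|=\tau\|F(x_0)-F(x_*)\|\le(1+\rho)d(0)\le2d(0)$. Hence

$$V(t)\le8(1+b(0))\,d^2(0)\exp\Big\{-\int_0^ta(s)\,ds\Big\}.\tag{2.18}$$

*Step 4. Estimate of the distance.* Put $w=u(t)-u_*$. Using successively $\Gamma_t(u_*)\ge0$, formula (2.11), Lemma 1 and $\sigma_{x_*}(u_*)=\langle u_*,x_*\rangle$, we get

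$$\begin{aligned}G&\ge\Gamma_t(u)-\Gamma_t(u_*)\ge\sigma_x(u)-\sigma_x(u_*)-\langle w,x\rangle-\ell\|w\|\\&\ge\sigma_{x_*}(u)-\sigma_{x_*}(u_*)-\langle w,x\rangle-(\ell+\alpha d)\|w\|\\&\ge-\langle w,x-x_*\rangle-(\ell+\alpha d)\|w\|.\end{aligned}$$

The vector

$$w+x-x_*=z+\big[x-x_*-\tau(F(x)-F(x_*))\big]$$

has norm at most $\|z\|+\rho d$. So (2.9) gives

$$d^2\le2G+(\|z\|+\rho d)^2+(\ell+\alpha d)^2 .$$

By the triangle inequality in $\mathbb R^3$, $d\le\sqrt{2G+\|z\|^2+\ell^2}+kd$. Thus

$$(1-k)^2d^2\le2G+\|z\|^2+\ell^2\le V/m .$$

Together with (2.18), this proves (2.7). For constant $\lambda$, the function $a$ is a positive constant, and the last assertion follows from (2.4) and (2.5). $\square$

**Corollary.** *Under the assumptions of Theorem 3, let $\lambda\in C^1$, $\lambda'(t)/\lambda(t)\to0$ and $\int_0^\infty\min\{1,\lambda(t)\}\,dt=\infty$. Then $x(t)\to x_*$.*

*Proof.* The right side of (2.7) is a constant multiple of $\exp\{-\int_0^t(a+m'/m)\,ds\}$. For large $t$ we have $|b'/b|\le c:=\min\{r,\theta\}$. Where $b<1$, this gives $a+m'/m=\min\{2r+b'/b,\,2\theta b\}\ge cb$. Almost everywhere on the set where $b\ge1$, it gives $a+m'/m=a\ge c$. So the integrand is eventually at least $cm$, and $\int_0^\infty m\,dt=\infty$. $\square$

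For example, $\lambda(t)=\lambda_0(1+t)^\gamma$ is admissible for all $\lambda_0>0$ and $\gamma\ge-1$.

**Remark.** Theorem 2 does not restrict $\lambda'$, and Lemma 2 improves it in this form as well. Put $q^2(t)=\alpha^2+1-2\lambda(t)\mu+\lambda^2(t)L^2$. Then $T_{\lambda(t)}$ is $q(t)$-Lipschitz, so

$$(d^2)'\le-2(1-q)d^2\le-(1-q^2)d^2 .$$

Under the assumptions of Theorem 2, $1-q^2\ge a_0$. More generally, for $\alpha<\mu/L$ we obtain exponential convergence for every measurable $\lambda$ with $\sup_t|\lambda(t)-\mu/L^2|<\sqrt{\mu^2-\alpha^2L^2}/L^2$.

## 3. RATE OF CONVERGENCE FOR A CONSTANT STEPSIZE

Let $\mu<L$, and let $\lambda>0$ be constant. We consider two classes of operators: general operators satisfying (1.1) and (1.2), and potential ones. For $0\le\varepsilon\le\mu$ put

$$\kappa(\varepsilon)=\frac{\mu-\varepsilon}{\sqrt{(\mu-\varepsilon)^2+L^2-\mu^2}},\qquad\gamma_0=\frac3{\sqrt8}\qquad\text{(general case)},$$

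$$\kappa(\varepsilon)=\frac{2\sqrt{(\mu-\varepsilon)(L-\varepsilon)}}{L+\mu-2\varepsilon},\qquad\gamma_0=3\qquad\text{(potential case)}.$$

In both cases $\kappa$ is continuous and strictly decreasing, $\kappa(\mu)=0$, and $\kappa(0)$ is the bound for $\alpha$ in Theorem 3. So for $0<\alpha<\kappa(0)$ the equation

$$(1-r)\,\kappa(r/\lambda)=\alpha\tag{3.1}$$

has exactly one root $r_*$ in $(0,\min\{1,\lambda\mu\})$. Define

$$\bar r=\begin{cases}\min\{r_*,\frac12\},&L\ge\gamma_0\mu,\\[2pt]\min\{r_*,\frac12,\frac{\lambda\mu}2\},&L<\gamma_0\mu.\end{cases}\tag{3.2}$$

We will apply Theorem 3 with $r=\bar r$ and $\theta=\varepsilon\tau$, where $\varepsilon=\bar r/\lambda\in(0,\mu)$. With this choice $a(t)\equiv2\bar r$.

In the general case put $N=L^2-\mu^2$ and $\delta=\mu-\varepsilon$, and choose $\tau=\delta/(N+\mu\delta)$. Then

$$\rho^2=(1-\tau\mu)^2+\tau^2N=\frac{N(N+\delta^2)}{(N+\mu\delta)^2},\qquad1-\theta=\frac{N+\delta^2}{N+\mu\delta},$$

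so $\rho^2/(1-\theta)^2=1-\kappa^2(\varepsilon)$. The inequality $\theta\le\frac12$ is equivalent to $(\mu-\varepsilon)(2\varepsilon-\mu)\le N$. The left side never exceeds $\mu^2/8$, and it is nonpositive for $\varepsilon\le\mu/2$. Hence $\theta\le\frac12$ in both cases of (3.2).

In the potential case take $\tau$ and $\rho$ from (2.5). Then

$$\frac{\rho^2}{(1-\theta)^2}=\frac{(L-\mu)^2}{(L+\mu-2\varepsilon)^2}=1-\kappa^2(\varepsilon).$$

Now $\theta\le\frac12$ means $4\varepsilon\le L+\mu$, which again holds in both cases of (3.2).

Finally, $\bar r\le r_*$ gives $\alpha/(1-\bar r)\le\kappa(\varepsilon)$. This is (2.6), and it implies $k<1$. We have obtained the following theorem.

**Theorem 4.** *In either of the two classes, let $\mu<L$, let (2.1) hold with $0<\alpha<\kappa(0)$, and let $\lambda>0$ be constant. Then*

$$\|x(t)-x_*\|\le Me^{-\bar rt}\|x_0-x_*\|,\quad t\ge0,$$

*where $\bar r$ is given by (3.1) and (3.2), and $M$ depends only on $\mu,L,\alpha,\lambda$.*

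By (3.1), $r_*$ increases with $\lambda$ and tends to $1-\alpha/\kappa(0)$. In the general case, therefore, $\bar r\to\min\{\frac12,1-\alpha L/\mu\}$ as $\lambda\to\infty$. The corresponding exponent $a_0/2$ in Theorem 2 is at most $\mu^2/(2L^2)$. This comparison concerns continuous time only, and we make no claim about the cost of discretizing (2.2) for large $\lambda$.

## 4. METHOD FOR THE SETS $C(x)=c(x)+\bar C$

Let $\bar C$ be nonempty, closed and convex, and let $c$ be $\alpha$-Lipschitz. Then

$$\pi_{C(x)}(z)=z-(I-\pi_{\bar C})(z-c(x)).$$

Since $I-\pi_{\bar C}$ is nonexpansive, (2.1) holds (see [11]), and Theorems 3 and 4 apply. We now show that a moving line in the plane already gives the lower bounds. For $\varepsilon=0$ the construction is essentially the one used by Wachsmuth [14, Theorems 3.6 and 3.7] to show that Theorem 1 is sharp.

Let $H=\mathbb R^2$, $0\le\varepsilon<\mu<L$ and $F(x)=Qx$. In the general case take

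$$Q=\begin{pmatrix}\mu&-\sqrt{L^2-\mu^2}\\ \sqrt{L^2-\mu^2}&\mu\end{pmatrix},\qquad\xi=(1,0),$$

and in the potential case take

$$Q=\begin{pmatrix}\mu&0\\0&L\end{pmatrix},\qquad\xi=\frac{(\sqrt{L-\varepsilon},\sqrt{\mu-\varepsilon})}{\sqrt{L+\mu-2\varepsilon}} .$$

Let $\nu$ be the unit vector in the direction of $(Q-\varepsilon I)\xi$. Direct calculation gives $\|\xi\|=1$ and $\langle\xi,\nu\rangle=\kappa(\varepsilon)$ in both cases.

First let $0<\alpha<\kappa(0)$ and $\varepsilon=r_*/\lambda$, and put

$$C(x)=\alpha\langle\xi,x\rangle\nu+\nu^\perp .$$

The solution is $x_*=0$, and $T_\lambda$ is linear. The vector $\xi-\lambda Q\xi$ differs from $(1-r_*)\xi$ by a multiple of $\nu$. So, by (3.1),

$$T_\lambda(\xi)=(1-r_*)\big(\xi-\kappa(\varepsilon)\nu\big)+\alpha\nu=(1-r_*)\xi .$$

Thus $x(t)=e^{-r_*t}\xi$ is a trajectory of (2.2).

Next let $\varepsilon=0$ and $C(x)=(\kappa(0)\langle\xi,x\rangle+1)\nu+\nu^\perp$. Then (2.1) holds for every $\alpha\ge\kappa(0)$. If $x$ solved (1.3), then $Qx$ would be parallel to $\nu$, so $x=s\xi$ for some real $s$. The condition $x\in C(x)$ would give $s\kappa(0)=s\kappa(0)+1$, which is impossible.

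Combining these examples with Theorem 4 and the inequality $r_*<\min\{\lambda\mu,\,1-\alpha/\kappa(0)\}$, we arrive at the next theorem. By the *worst-case exponent* we mean the supremum of all $r$ such that $\|x(t)-x_*\|=O(e^{-rt})$ for every trajectory of every problem in the class with the given $\mu,L,\alpha,\lambda$.

**Theorem 5.** *Let $0<\mu<L$ and $\lambda>0$, and consider either the general or the potential class.*

*(a) For $\alpha\ge\kappa(0)$ the class contains a problem without a solution. So the bounds for $\alpha$ in Theorem 3 cannot be improved.*

*(b) For $0<\alpha<\kappa(0)$ the worst-case exponent lies in $[\bar r,r_*]$, and $\bar r>r_*/2$.*

*(c) If, in addition, $L\ge\gamma_0\mu$ and $r_*\le\frac12$, the worst-case exponent equals $r_*$. In particular, it equals $r_*$ for every $\lambda>0$ when $L\ge\gamma_0\mu$ and $\kappa(0)/2\le\alpha<\kappa(0)$.*

## 5. TWO EXAMPLES WITH A FIXED SET

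Two restrictions remain in our results: the number $\frac12$ in (3.2), and the term $\lambda'/\lambda$ in Theorem 3. Neither can be dropped, even when $C(x)\equiv C$.

**Theorem 6.** *Let $H=\mathbb R^3$.*

*(a) For every $r\in(\frac12,1)$ there are a closed convex set $C$ and an affine operator $F$ with $\mu=1$ such that, for $\lambda\equiv1$, some trajectory of (2.2) satisfies $\|x(t)-x_*\|\ge ce^{-rt}$ with $c>0$.*

*(b) For all $0<\lambda_1<\lambda_2$ there are a closed convex set $C$, an affine operator $F$ with $\mu=1$, and a smooth periodic function $\lambda(t)\in[\lambda_1,\lambda_2]$ such that, for almost every $x_0$, the trajectory of (2.2) does not converge to $x_*$.*

*Proof.* (a) Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For $\omega>0$ put

$$\eta=-r+i\omega,\qquad\beta=1+\frac i{2\omega},\qquad h=\frac{2r-1}{4r},$$

$$\varphi_\omega(t)=\operatorname{Re}(\bar\beta e^{\eta t})-he^{-2rt}=e^{-rt}\Big(\cos\omega t+\frac{\sin\omega t}{2\omega}\Big)-he^{-2rt}.$$

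We claim that for small $\omega$ this function attains its maximum over $\mathbb R$ at $t=0$. We have $\varphi_\omega(0)=1-h>0$ and $\varphi_\omega'(0)=0$. The bound

$$\varphi_\omega(t)\le e^{-rt}(1+|t|/2)-he^{-2rt}$$

shows that $\varphi_\omega(t)<\varphi_\omega(0)$ outside a compact interval independent of $\omega$. On this interval, as $\omega\to0$, $\varphi_\omega$ converges in $C^2$ to $\varphi_0(t)=e^{-rt}(1+t/2)-he^{-2rt}$. The derivative

$$\varphi_0'(t)=e^{-rt}\big[(r-\tfrac12)(e^{-rt}-1)-rt/2\big]$$

has the sign of $-t$, and $\varphi_0''(0)=-r^2<0$. This proves the claim. Fix such an $\omega$.

Let $A=(1-r)/(r-\frac12)$ and

$$p(t)=(e^{\eta t},Ahe^{-2rt}),\qquad n(t)=(A\beta e^{\eta t},-1).$$

Let $C$ be the closed convex hull of $\{p(t):t\ge0\}$. Since $\langle n(t),p(s)\rangle=Ae^{-2rt}\varphi_\omega(s-t)$, the vector $n(t)$ is normal to $C$ at $p(t)$. Define

$$F(w,x_3)=(\zeta w,\ 1+2rx_3),\qquad\zeta=-\eta-A\beta(1+\eta).$$

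Here $\operatorname{Re}\zeta=r+A(r-\frac12)=1$ and $2r>1$, so (1.1) holds with $\mu=1$. The solution is $x_*=0$, because $0\in C\subset\{x_3\ge0\}$ and $F(0)=(0,1)$.

The function

$$x(t)=\Big(\frac{e^{\eta t}}{1+\eta},\ \frac{Ahe^{-2rt}}{1-2r}\Big)$$

satisfies $x+x'=p$ and $x-F(x)=p+n$. It is therefore a trajectory of (2.2), and $\|x(t)\|\ge e^{-rt}/|1+\eta|$.

(b) Let

$$C=\{x:x_2^2+(x_3-1)^2\le1\},\qquad F(x)=(x_1-\omega x_2,\ \omega x_1+x_2,\ x_3+1).$$

Then $\mu=1$ and $x_*=0$. The projection $\pi_C$ is smooth near $(0,0,-\lambda)$, and its derivative there is $\operatorname{diag}(1,\frac1{1+\lambda},0)$. Take $\lambda(t)=\Lambda(\omega t)$. In the time $s=\omega t$, the linearization of (2.2) at $0$ is

$$\frac{d\xi_1}{ds}=\Lambda\Big(\xi_2-\frac{\xi_1}\omega\Big),\qquad\frac{d\xi_2}{ds}=-\frac\Lambda{1+\Lambda}\Big(\xi_1+\frac{2\xi_2}\omega\Big),\qquad\frac{d\xi_3}{ds}=-\frac{\xi_3}\omega.\tag{5.1}$$

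Put $q_j=\sqrt{1+\lambda_j}$. First let $\Lambda$ take the values $\lambda_1,\lambda_2$ alternately, on intervals of lengths $\pi q_j/(2\lambda_j)$, and omit the terms containing $1/\omega$. The monodromy matrix of the first two equations is then

$$\begin{pmatrix}0&q_2\\-1/q_2&0\end{pmatrix}\begin{pmatrix}0&q_1\\-1/q_1&0\end{pmatrix}=\begin{pmatrix}-q_2/q_1&0\\0&-q_1/q_2\end{pmatrix}.$$

The monodromy matrix depends continuously on the coefficients in the $L^1$ norm. So we can choose a smooth periodic $\Lambda$ with values in $[\lambda_1,\lambda_2]$ and a large $\omega$ such that (5.1) has one multiplier outside the unit circle and two inside it.

The period map $P$ of (2.2) is a bi-Lipschitz homeomorphism of $\mathbb R^3$. It is smooth near $0$, and $0$ is a hyperbolic saddle point of $P$. By the stable manifold theorem, every orbit of $P$ converging to $0$ eventually lies on the two-dimensional local stable manifold $S$. The corresponding initial points belong to $\bigcup_{j\ge0}P^{-j}(S)$, which has measure zero. $\square$

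The problem in (a) satisfies (1.2) for all large $L$ and (2.1) for all $\alpha>0$. For $\lambda=\mu=1$ and fixed $L$, we have $r_*\to1$ as $\alpha\to0$. Hence, for general operators, $\frac12$ in (3.2) cannot be replaced by a larger absolute constant, and the worst-case exponent can be strictly smaller than $r_*$. We have not determined its exact value for all parameters with $\bar r<r_*$; there Theorem 5(b) gives it within a factor of two.
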